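# Likelihood ratio tests on a short-branch tree with more taxa than sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study likelihood inference for the branch lengths of a phylogenetic tree when the number $n$ of taxa grows and may far exceed the number $m$ of sites. The tree is binary and known, and sites evolve independently under a known reversible rate matrix with positive off-diagonal entries. The true lengths are comparable to a small constant, the fitted lengths range over an arbitrarily long fixed interval, and $m/\log n\to\infty$. We prove that the likelihood ratio statistic of any true affine hypothesis with $k$ constraints is asymptotically $\chi^2_k$ when $m\gg n/\sqrt k$. This condition is sharp at both ends of the range of $k$. The test of the molecular clock has the correct asymptotic size if and only if $m\gg\sqrt n$, and it rejects a true clock with probability tending to one when $m\ll\sqrt n$. For the test of the total tree length, the threshold is $m\asymp n$. Each individual branch length estimate is asymptotically normal with the Cramér–Rao variance under the standing assumptions alone. The proofs combine spatial decay of the derivatives of the log-likelihood, a global tangent inequality, and a lower bound on the Bartlett correction.

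## 1 Introduction

Maximum likelihood estimation comes with two standard tools for measuring uncertainty. Given $m$ independent observations from a regular model with $N$ parameters, the maximum likelihood estimator (MLE) is approximately Gaussian, with covariance determined by the Fisher information. Twice the log-likelihood ratio of a true hypothesis with $k$ constraints is approximately $\chi^2_k$ [22].

Both facts are limit theorems for fixed $N$. When $N$ grows, general results require it to be much smaller than $m$. For exponential families, Portnoy [18] obtains the $\chi^2$ approximation when $N^{3/2}/m\to0$. The same boundary appears in logistic regression [4], where the approximation fails for $N\asymp m$ [21].

In phylogenetics these tools are used far outside that range. A tree on $n$ taxa has $N=2n-3$ branch lengths, and the number of taxa can exceed the number of sites. A basic example is the test of the molecular clock, which has $n-2$ degrees of freedom and goes back to the paper in which Felsenstein introduced coordinate maximization for DNA likelihoods [10]. Its justification is the classical one, with the tree held fixed; see [3] for consistency in that setting. Goldman [11] stressed that $\chi^2$ approximations in phylogenetics are suspect, because almost all site patterns are unobserved.

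In this work we determine, for short branches, how many sites the clock test needs. The answer is $m\gg\sqrt n$, so the number of parameters can be almost the square of the sample size. It is a case of a theorem that covers every affine hypothesis on the branch lengths.

### 1.1 The model

Let $T$ be an unrooted binary tree with leaf set $L$ and edge set $E$, where $|L|=n$ and $|E|=N$. Let $Q$ be a rate matrix on a finite alphabet $\mathcal A$ with at least two letters, reversible with respect to $\pi$, with $Q_{ab}>0$ for $a\ne b$. Put $q_a=-Q_{aa}$ and $P_t=e^{tQ}$, and normalize so that $\sum_a\pi_aq_a=1$. This includes the Cavender–Farris–Neyman (CFN), Jukes–Cantor, HKY and GTR models.

Given lengths $t=(t_e)_{e\in E}$, a configuration $\sigma$ is generated by drawing the state of one vertex from $\pi$ and applying $P_{t_e}$ along each edge. We observe the leaf states of $m$ independent configurations generated with the true lengths $t^*$. The log-likelihood is
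$$\ell(t)=\frac1m\sum_{i=1}^m\ell_1(t;\sigma^{(i)}),\qquad \ell_1(t;\sigma)=\log\mathbb P_t(\text{leaf states equal }\sigma|_L).$$
The MLE $\hat t$ maximizes $\ell$ over $\Omega=[0,t_{\max}]^E$. We write $\mathcal T=\sum_et_e^*$ for the true tree length.

### 1.2 Likelihood ratio tests

Let $\mathcal H\ni t^*$ be an affine subspace of $\mathbb R^E$ of codimension $k\ge1$, and set
$$W=2m\Big(\max_{\Omega}\ell-\max_{\mathcal H\cap\Omega}\ell\Big).$$
Fix $\alpha\in(0,1)$. The usual test rejects $\mathcal H$ when $W$ exceeds the $(1-\alpha)$-quantile of $\chi^2_k$. We call the probability of this event the *size* of the test.

For the *molecular clock*, fix the edge $e_0$ that carries the root. The hypothesis says that each internal vertex is equidistant from all the leaves below it. This is a linear subspace of codimension $n-2$.

### 1.3 The likelihood landscape

Our starting point is the work of Clancy, Lyu and Roch [5], which builds on their work with Sly [7]. For the CFN model with all mutation probabilities of order $\delta$, they prove that the entries of the population Hessian decay exponentially with distance in the tree. This gives strong concavity on a box whose side does not depend on the tree.

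In [6] they deduce that the maximizer over that box is consistent, provided $m$ is exponential in the diameter and at least of order $N^2$. They suggest in [5] that logarithmically many sites should suffice for concavity. Roch and Sly [19] obtain logarithmic sample complexity for the maximum likelihood topology when the lengths lie on a lattice. None of these results gives the distribution of the MLE or of $W$.

The exponents that we find are those of $N$ independent substitution counts. For independent strata and for multinomials with many cells, related limit theory is classical [16, 17, 20]. Here the counts are hidden, the likelihood is not concave, and the constraints may couple all the edges. Moreover, for general $Q$ the entries of the one-site Hessian are correlated across the whole tree.

### 1.4 Contribution

The following results hold for known $T$ and $Q$, for short and comparable true lengths, and for $m/\log n\to\infty$.

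1. (*Wilks' theorem*; Thm. 1) For every affine hypothesis, $W$ is asymptotically $\chi^2_k$ if $m\gg n/\sqrt k$.

2. (*Sharp thresholds*; Thm. 2, Cor. 3) This condition is necessary for the molecular clock, for every hypothesis with at least as many constraints, and for the total tree length.

3. (*Efficiency*; Thm. 4) Each fitted length is asymptotically normal with the Cramér–Rao variance, and standard errors computed from the Hessian are valid.

4. (*Empirical landscape*; Thm. 5) As an input to these results, order $\log n$ sites suffice for strong concavity on a tree-independent box and for the global maximizer to lie in that box.

### 1.5 Organization

Section 2 states the results and sketches the analysis. Section 3 contains preliminary estimates. Section 4 proves Theorem 5, and Section 5 proves Theorems 1, 2 and 4. Both use technical lemmas that are proved in Section 6.

## 2 Statement of main results

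### 2.1 Assumptions

Fix $Q$, a number $c_0\in(0,1]$ and any $t_{\max}\ge1$.

**Assumption 1** (Short branches). We have $c_0\delta\le t_e^*\le\delta$ for all $e$, where $0<\delta\le\delta_0$. Here $\delta_0$ is a sufficiently small constant depending only on $Q$ and $c_0$.

**Assumption 2** (Asymptotic regime). We let $n\to\infty$ and $m/\log n\to\infty$ with $\delta$ fixed. The tree, the true lengths and the hypothesis may vary arbitrarily with $n$.

Put $\tau_-=\delta^{1.1}$, $\tau_+=\delta^{0.9}$ and $\mathcal B=[\tau_-,\tau_+]^E$.

### 2.2 Comments on notation

Constants $C,c>0$, and those hidden in $O(\cdot)$, depend only on $Q$ and $c_0$. Constants $K$, and those hidden in $O_P(\cdot)$, may also depend on $\delta$ and $t_{\max}$. All may change from line to line. None depends on $T$, $t^*$, $m$ or $\mathcal H$.

We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the usual vector norms and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The symbol $O_{L^p}(r)$ denotes a random variable, or a vector of random variables, each of $L^p$ norm at most $Kr$.

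A bar denotes an average over the $m$ sites. A tensor $M$ acts on vectors by $M[y,z,\dots]$, and $M[y^3]=M[y,y,y]$. The trace inner product of matrices is $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|_{\rm HS}$. Finally, $d(e,f)$ is the distance in the line graph of $T$. At most $2^{d+2}$ edges lie within distance $d$ of a given edge.

### 2.3 Likelihood ratio tests

**Theorem 1** (Wilks' theorem). *Under Assumptions 1 and 2, if $n/(m\sqrt k)\to0$, then*
$$\sup_x\big|\mathbb P(W\le x)-\mathbb P(\chi^2_k\le x)\big|\to0.$$

**Theorem 2** (Sharp thresholds). *Suppose that Assumptions 1 and 2 hold.*

**(i)** *(Many constraints) Let $\mathcal H$ be any hypothesis with $k\ge\delta^{1/8}N$. The size tends to $\alpha$ if and only if $m/\sqrt n\to\infty$. It tends to $1$ if $m/\sqrt n\to0$.*

**(ii)** *(Tree length) Let $\mathcal H=\{t:\sum_et_e=\mathcal T\}$. The size tends to $\alpha$ if and only if $m/n\to\infty$. It tends to $1$ if $m/n\to0$.*

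Since $n-2\ge N/3$, part (i) gives the following.

**Corollary 3** (Molecular clock). *Suppose that Assumptions 1 and 2 hold and that $t^*$ obeys the clock. The size of the clock test tends to $\alpha$ if and only if $m/\sqrt n\to\infty$. It tends to $1$ if $m/\sqrt n\to0$.*

The proof of (i) shows that $W$ exceeds an approximately $\chi^2_k$ variable by at least $k^2/(7m\mathcal T)$, up to a negligible error. Here $m\mathcal T$ is the expected total number of substitutions. We do not prove sharpness for intermediate $k$, and we do not optimize $\delta_0$.

### 2.4 Estimation and the empirical landscape

Let $\mathcal I$ be the one-site Fisher information matrix at $t^*$. For a deterministic vector $\mathbf a\ne0$, put
$$Z(\mathbf a)=\frac{\sqrt m\;\mathbf a\cdot(\hat t-t^*)}{(\mathbf a^{\top}\mathcal I^{-1}\mathbf a)^{1/2}}.$$

**Theorem 4** (Efficiency). *Suppose that Assumptions 1 and 2 hold.*

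**(i)** *If $|\mathbf a|_1^2=o(m|\mathbf a|^2)$, then $Z(\mathbf a)\Rightarrow\mathcal N(0,1)$. This remains true when $\mathcal I$ is replaced by $-\nabla_t^2\ell(\hat t)$.*

**(ii)** *We have $Z(\mathbf 1)=Z_0+(\nu+o_P(1))\sqrt{\mathcal T/m}$, where $Z_0\Rightarrow\mathcal N(0,1)$ and $\nu=\nu(T,t^*)\in[1/4,C]$.*

Part (i) covers every linear combination of $o(m)$ branch lengths.

**Theorem 5** (Empirical landscape). *Under Assumption 1, the following hold with probability at least $1-Kne^{-m/K}$.*

**(i)** *For all $t\in\mathcal B$,*
$$-2\operatorname{diag}(t_e^*/t_e^2)\preceq\nabla_t^2\ell(t)\preceq-\tfrac12\operatorname{diag}(t_e^*/t_e^2).$$

**(ii)** *The maximizer of $\ell$ over $\Omega$ is unique and lies in $\mathcal B$.*

### 2.5 Sketch of analysis

We compare $\ell_1$ with the log-likelihood of the full configuration $\sigma$, as in Louis' missing information formula [15]. The derivatives of the difference are posterior cumulants. A Peierls estimate shows that they are small and decay with distance.

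To pass from $\mathcal B$ to $\Omega$, we show that clipping the lengths to $[\tau_-,\tau_+]$ loses little likelihood per clipped edge. Hence tangent planes near $t^*$ dominate $\ell$ on all of $\Omega$. Lagrange duality then bounds a constrained maximum without any control of the constrained maximizer.

We next expand $W$ in powers of $m^{-1/2}$. The long-range fluctuations of the Hessian cancel against those of the squared score. What remains is a degenerate $U$-statistic and a term of order $N/m$. That term is the correction of Bartlett [1] and Lawley [14]. An inequality for orthogonal projections shows that it is positive when $k$ is large.

## 3 Preliminary Lemmas

Root $T$ at a leaf $o$. Let $\sigma_e$ be the ordered pair of states at the ends of $e$, and let $\xi_e$ indicate that they differ. For $0<t\le1$,
$$\log P_t(a,b)=\mathbf 1_{a\ne b}\log(tQ_{ab})+\phi_{ab}(t),\tag{1}$$
where $\phi_{ab}$ is smooth on $[0,1]$ and $\phi_{ab}(0)=0$. Also $P_t(a,b)\ge c\min(t,1)$ for all $t\ge0$. In particular $\mathbb E\xi_e=t_e^*(1+O(\delta))$.

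Define the complete log-likelihood and the remainder by
$$\ell^c(t;\sigma)=\log\pi(\sigma_o)+\sum_e\log P_{t_e}(\sigma_e),\qquad \mathcal R=\ell_1-\ell^c.$$

### 3.1 The posterior

For a vertex set $\Lambda\supseteq L$, let $\mu_{t,\Lambda}$ be the law of $\tilde\sigma\sim\mathbb P_t$ conditioned to agree with $\sigma$ on $\Lambda$. Write $\mu_t=\mu_{t,L}$. Let $f_v(b)$ be the $\mathbb P_t$-probability of the observed leaf states below $v$, given state $b$ at $v$. Put
$$\omega_A=\sup_{t\in\mathcal B,\ \Lambda}\mu_{t,\Lambda}(\tilde\sigma_v\ne\sigma_v\text{ for all }v\in A),\qquad 
\psi_v=\sup_{t\in\mathcal B}\frac{\max_{b\ne\sigma_v}f_v(b)}{\max_bf_v(b)}.$$
For $e=\{v,v'\}$, put $\omega_e=\omega_{\{v\}}+\omega_{\{v'\}}$. All of these are functions of $\sigma$.

The next lemma plays the role of the robust reconstruction theorem of [7]. Its proof is a Peierls count, of the kind also used for decoding thresholds [9].

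**Lemma 6.** *We have $\mathbb E\omega_{\{v\}}\le C\delta^{1.7}$, $\ \mathbb E\omega_A\le(2\delta^{0.4})^{|A|}$ and $\mathbb E\psi_v\le C\delta$.*

*Proof.* Identify $\mathcal A$ with a cyclic group. A *defect* is a nonempty connected set $S$ of internal vertices together with a nowhere zero function $\zeta$ on $S$. It *occurs* if $S$ is a component of $\{\tilde\sigma\ne\sigma\}$ and $\tilde\sigma=\sigma+\zeta$ on $S$. At most $C^l$ defects of size $l$ contain a given vertex.

Let $|S|=l$, and let $j$ count the edges touching $S$ that have $\xi_e=1$. Each of the $l+2$ edges leaving $S$ carries a change in $\sigma$ or in $\sigma+\zeta$. By (1), adding $\zeta$ therefore multiplies the weight of a configuration by at most $C^l\tau_+^{l+2-j}\tau_-^{-j}$. Let $p_S$ be the minimum of this number and $1$.

Defects that occur together touch disjoint sets of edges. Erasing those with $p_S<1$ is injective, so a given family occurs with probability at most $\prod p_S$. The Markov property gives $\mathbb P(\xi_e=1\text{ for all }e\in F)\le(C\delta)^{|F|}$ for every edge set $F$. Summing over the positions of the changes,
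$$\mathbb E\prod_Sp_S\le\prod_SC^{|S|}\delta^{r(|S|)},\qquad r(l)=\min_{j\in\mathbb Z_{\ge0}}\max\{j,\ 0.9(l+2)-j\}.$$
Here $r(1)=1.7$ and $r(l)\ge0.45(l+2)$. Summing over the defects containing $v$ proves the first bound.

If $\tilde\sigma\ne\sigma$ throughout $A$, the defects that meet $A$ have total size at least $|A|$. Assigning each to one of its vertices in $A$ gives
$$\mathbb E\omega_A\le\delta^{0.4|A|}\Big(1+\sum_{l\ge1}(C\delta^{0.05})^l\Big)^{|A|},$$
which proves the second bound.

For the third, apply the argument to the subtree below $v$, with a uniform prior at $v$. The posterior at $v$ is proportional to $f_v$. A defect containing $v$ now has $l+1$ boundary edges, so its exponent is at least $\max\{1,0.45(l+1)\}$. ∎

Take independent samples from $\mu_{t,\Lambda}$ and $\mu_{t,\Lambda'}$. If they disagree throughout a vertex set $\gamma$, then one of them differs from $\sigma$ on at least half of $\gamma$. This has probability at most
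$$\rho_\gamma=\min\Big\{1,\ 2\sum_{A\subseteq\gamma,\ |A|=\lceil|\gamma|/2\rceil}\omega_A\Big\},\qquad\text{and}\qquad\mathbb E\rho_\gamma\le\delta^{|\gamma|/6}.\tag{2}$$

We use the swapping argument of van den Berg [2]. Exchanging the two samples on components of their disagreement set that avoid $\Lambda\cup\Lambda'$ preserves both their joint probability and the disagreement set. Let $F,F'$ be functions of $\tilde\sigma$ bounded by $1$, and call the set of vertices on which a function depends its support. Exchanging on the components that meet the support of $F$ gives
$$|\operatorname{Cov}_{\mu_t}(F,F')|\le2\,\mu_t^{\otimes2}(\text{some component meets both supports}).\tag{3}$$
If every path between the two supports contains $\gamma$, the right side is at most $2\rho_\gamma$.

### 3.2 Decay of the derivatives

For $\mathbf e=(e_1,\dots,e_r)$ with $2\le r\le5$, define
$$Y_{\mathbf e}=\sup_{t\in\mathcal B}\big|t_{e_1}\cdots t_{e_r}\,\partial_{t_{e_1}}\cdots\partial_{t_{e_r}}\mathcal R\big|,\qquad Y_e^*=\sup_{t\in\mathcal B}\sum_f\big|t_et_f\,\partial_{t_e}\partial_{t_f}\mathcal R\big|.$$

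**Lemma 7.** *We have $Y_{\mathbf e}\le C$ and $\mathbb EY_{\mathbf e}\le C\min\{\delta^{1.7},\delta^{\operatorname{diam}(\mathbf e)/24}\}$. Moreover $\mathbb E\exp(cY_e^*)\le1+C\delta^{1.7}$.*

*Proof.* Write $\mathcal R=\log\sum_{\tilde\sigma}\exp\sum_e\Delta_e$, where $\tilde\sigma$ agrees with $\sigma$ on $L$ and $\Delta_e=\log P_{t_e}(\tilde\sigma_e)-\log P_{t_e}(\sigma_e)$. By (1),
$$|t_e^j\partial_{t_e}^j\Delta_e|\le C\,\mathbf 1\{\tilde\sigma_e\ne\sigma_e\}\qquad(1\le j\le5).$$
The quantity inside $Y_{\mathbf e}$ is a sum of boundedly many joint $\mu_t$-cumulants of these variables. Each cumulant involves every edge of $\mathbf e$. Expanding cumulants in moments gives $Y_{\mathbf e}\le C\omega_{e_1}$.

Suppose that two edges of $\mathbf e$ are at distance $d\ge1$. The path between them has $d$ vertices, and the other edges attach to it in at most three places. Hence it has a subpath $\gamma$, with at least $d/4$ vertices, that separates $\mathbf e$ into two nonempty groups. By (3), joint moments factor across the groups up to $C\rho_\gamma$. A joint cumulant of two independent groups vanishes, so $Y_{\mathbf e}\le C\rho_\gamma$. Now apply Lemma 6 and (2).

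For the last claim, take two independent samples from $\mu_t$. Let $\Gamma$ be the component of their disagreement set that touches $e$, possibly empty. By (3),
$$Y_e^*\le C\big(\omega_e+\sup_t\mu_t^{\otimes2}|\Gamma|\big).$$
A connected set $\gamma$ touching $e$ equals $\Gamma$ with probability at most $\min\{\rho_\gamma,2\omega_e\}$. Therefore
$$\mathbb E\sup_t\mu_t^{\otimes2}e^{|\Gamma|}\le1+\sum_{l\ge1}C^l\min\{\delta^{l/6},\delta^{1.7}\}\le1+C\delta^{1.7},$$
and Jensen's inequality finishes the proof. ∎

From now on we use the coordinates
$$u_e=\varepsilon_e(t_e-t_e^*),\qquad\varepsilon_e=(t_e^*)^{-1/2},$$
and $\nabla$ denotes differentiation in $u$. We keep the names $\ell$, $\Omega$ and $\mathcal B$ in these coordinates.

For a random symmetric tensor $M$, put
$$[M]_p=\max_{e_1}\sum_{e_2,\dots,e_r}\|M_{e_1\dots e_r}\|_p.$$
At most $C2^{4d}$ tuples of diameter $d$ start at a given edge. So (1) and Lemma 7 give, for $2\le r\le5$ and $1\le p\le8$,
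$$\Big[\sup_{\mathcal B}|\nabla^r\ell_1|\Big]_p\le K,\qquad
\Big[\nabla^r\ell_1(0)+(-1)^r(r-1)!\operatorname{diag}(\varepsilon_e^r\xi_e)\Big]_p\le C\delta^{1.7/p-r/2}.\tag{4}$$
The supremum is taken entrywise.

At $u=0$, let
$$s=\nabla\ell_1,\qquad I=-\mathbb E\nabla^2\ell_1=\mathbb Ess^\top,\qquad \kappa_r=\mathbb E\nabla^r\ell_1,\qquad H=\nabla^2\ell_1+I,\qquad J=\nabla^3\ell_1-\kappa_3.$$
By (4), both $I$ and $I^{-1}$ are within $C\delta^{0.7}$ of the identity in maximum absolute row sum, and hence in operator norm.

We use two elementary facts for $2\le p\le8$. For a centered tensor, the Marcinkiewicz–Zygmund inequality gives $[\bar M]_p\le Cm^{-1/2}[M]_p$. For a symmetric matrix $M$ and a deterministic vector $y$, Minkowski's inequality and Schur's test give
$$\big\|\,|My|\,\big\|_p\le[M]_p\,|y|.\tag{5}$$

### 3.3 The score

At $u=0$, let $\chi=\nabla\ell^c$, $D^c=\nabla^2\ell^c+\chi\chi^\top$ and $D=\nabla^2\ell_1+ss^\top$. Differentiating the sum over hidden states gives
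$$s=\mathbb E[\chi\mid\sigma|_L],\qquad D=\mathbb E[D^c\mid\sigma|_L].$$
All four quantities are centered. Put $c_Q=\sum_a\pi_a(Q^2)_{aa}$. Then $c_Q\ge\sum_a\pi_aq_a^2\ge1$.

**Lemma 8.** *Let $y$ be a deterministic vector and $M$ a deterministic symmetric matrix.*

**(i)** *We have $\mathbb Ee^{y\cdot s}\le e^{K|y|^2}$, and*
$$\|y\cdot s\|_4\le\|y\cdot\chi\|_4\le C\delta^{-1/4}|y|,\qquad\|y\cdot(s-\chi)\|_2\le C\delta^{0.35}|y|.$$

**(ii)** *We have $\|\langle D,M\rangle\|_2\le\|\langle D^c,M\rangle\|_2\le C\|M\|_{\rm HS}$ and $\|\operatorname{tr}D^c\|_2\le C\sqrt{\delta N}$.*

**(iii)** *The moments $\mathbb E\chi_e\chi_f$, $\mathbb E\chi_e\chi_f\chi_{f'}$ and $\mathbb E\chi_eD^c_{ff}$ vanish unless all indices are equal. In that case they equal $1$, $\varepsilon_e$ and $-c_Q\sqrt{t_e^*}$, respectively, up to factors $1+O(\delta)$.*

*Proof.* Writing primes for time derivatives at $t=t_e^*$, we have
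$$\chi_e=\sqrt t\,(P_t'/P_t)(\sigma_e)=\varepsilon_e\xi_e+O(\delta^{1/2}),\qquad D^c_{ee}=t\,(P_t''/P_t)(\sigma_e)=O(\xi_e+\delta).$$
For $e\ne f$, $D^c_{ef}=\chi_e\chi_f$. By reversibility, $\chi_e$ and $D^c_{ee}$ have mean zero given all the states on either side of $e$. The conditional second and fourth moments of $\chi_e$ are at most $C$ and $C/\delta$, and the conditional second moment of $D^c_{ee}$ is at most $C\delta$.

Order the edges away from $o$. Then $y\cdot\chi$ is a martingale with bounded increments. The first two claims in (i) follow from the inequalities of Azuma, Rosenthal [13] and Jensen. The third follows from $\|y\cdot(s-\chi)\|_2^2=\|y\cdot\chi\|_2^2-y^\top Iy$.

The variable $\langle D^c,M\rangle$ is a martingale with increments $M_{ff}D^c_{ff}+2\chi_f\sum_{e<f}M_{ef}\chi_e$. Summing their second moments gives (ii).

In a mixed moment of (iii), some edge occurs once and has all the others on one side of it, so the moment vanishes. The diagonal values follow from (1). For the last one, use $\sum_{a\ne b}\pi_a(Q^2)_{ab}=-c_Q$. ∎

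## 4 Proof of Theorem 5

The following lemma, proved in Section 6.1, controls $\ell$ outside $\mathcal B$.

**Lemma 9** (Clipping). *For $t\in[0,\infty)^E$, let $t'$ be the nearest point of $\mathcal B$. With probability at least $1-Kne^{-m/K}$, for all $t$,*
$$\ell(t)\le\ell(t')+C\tau_-\,\#\{e:t_e<\tau_-\}+C\delta\log(1/\delta)\,\#\{e:t_e>\tau_+\}.$$

Let $\eta>0$ be a small constant, allowed to depend on $\delta$ and $t_{\max}$, such that $|u|_\infty\le\eta$ implies $|t_e/t_e^*-1|\le0.01$ for all $e$. Let $\mathcal G$ be the event that Lemma 9 holds and that, for all $e$,
$$|\bar\xi_e/t_e^*-1|\le0.1,\qquad\bar Y_e^*\le C\delta^{1.7},\qquad|\bar s_e|\le\eta/2.$$
By Lemmas 7 and 8 and Chernoff's bound, $\mathbb P(\mathcal G^c)\le Kne^{-m/K}$. We work on $\mathcal G$.

*Proof of Theorem 5(i).* By (1), for $t\in\mathcal B$ the matrix $(t_et_f\partial_{t_e}\partial_{t_f}\ell)$ differs from $-\operatorname{diag}(\bar\xi_e)$ by a symmetric matrix with absolute row sums at most $C\delta^{1.7}$. Since $t_e^*\ge c_0\delta$, the claim follows. ∎

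**Proposition 10** (Global tangent inequality). *On $\mathcal G$, for $|u^0|_\infty\le\eta$ and all $u\in\Omega$,*
$$\ell(u)\le\ell(u^0)+\nabla\ell(u^0)\cdot(u-u^0)-c\sum_e\min\{(u_e-u_e^0)^2,\delta\}.$$

*Proof.* On the cube $|u|_\infty\le\eta$, the preceding calculation gives
$$\sum_f|(\nabla^2\ell+\mathrm{Id})_{ef}|\le\tfrac12,\qquad|(\nabla^2\ell+\mathrm{Id})_{ef}|\le\tfrac14\mathbf 1_{e=f}+C\delta^{-1}\bar Y_{(e,f)}.\tag{6}$$
In particular $|\nabla\ell(u^0)|_\infty\le2\eta$.

Let $t^0,t,t'$ correspond to $u^0,u,u'$, where $t'$ is the clipping of $t$. By Theorem 5(i), the function $\ell-\frac12\sum_et_e^*\log t_e$ is concave on $\mathcal B$. Hence
$$\ell(u')\le\ell(u^0)+\nabla\ell(u^0)\cdot(u'-u^0)-\sum_e\Psi_e,\qquad \Psi_e=\frac{t_e^*}2\Big(\frac{t'_e}{t_e^0}-1-\log\frac{t'_e}{t_e^0}\Big).$$
We always have $\Psi_e\ge c\min\{(u_e-u_e^0)^2,\delta\}$. Moreover $\Psi_e\ge c\delta$ if $t_e<\tau_-$, and $\Psi_e\ge c\tau_+$ if $t_e>\tau_+$.

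For small $\delta$, the error terms in Lemma 9 are therefore at most $\frac14\sum_e\Psi_e$. Replacing $u'$ by $u$ in the linear term costs at most $2\eta\,\varepsilon_et_{\max}$ per clipped edge. For small $\eta$, this is also at most $\frac14\sum_e\Psi_e$ in total. ∎

*Proof of Theorem 5(ii).* By (6), the map $u\mapsto u+\nabla\ell(u)$ is a $\frac12$-contraction of the cube $|u|_\infty\le\eta$ into itself. Its fixed point $\hat u$ is a critical point with $|\hat u|_\infty\le2|\bar s|_\infty$. By Proposition 10, it is the unique maximizer on $\Omega$. ∎

We record the form in which Proposition 10 bounds a constrained maximum. Let $V$ be a linear subspace, let $\lambda\perp V$ and let $|u^0|_\infty\le\eta$. Suppose that $\nabla\ell(u^0)-\lambda=y+y'$, where $|y|_\infty\le1/K$ for a sufficiently large $K$. Then on $\mathcal G$,
$$\max_{V\cap\Omega}\ell\le\ell(u^0)-\lambda\cdot u^0+C|y|^2+K|y'|^2.\tag{7}$$
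Indeed, $\ell(u)=\ell(u)-\lambda\cdot u$ on $V$. Apply Proposition 10, split its last term equally between $y$ and $y'$, and maximize over each coordinate $u_e-u_e^0$, which ranges over a bounded interval.

## 5 Proof of Theorems 1, 2 and 4

### 5.1 Expansion of the likelihood

Assumption 2 is in force from now on, so $\mathbb P(\mathcal G)\to1$. In the coordinates $u$, the hypothesis is a linear subspace $V$, and
$$W=\mathcal L(\mathbb R^E)-\mathcal L(V),\qquad\mathcal L(V)=2m\Big(\max_{V\cap\Omega}\ell-\ell(0)\Big).$$
The definitions below apply to any subspace, including $\mathbb R^E$.

Let $G$ be the symmetric matrix for which $Gy$ maximizes $y\cdot u-\frac12u^\top Iu$ over $u\in V$. Let $\Pi$ be the orthogonal projection onto $V$. Then
$$GIG=G,\qquad\operatorname{tr}(GI)=\dim V,\qquad y-IGy\perp V,\qquad\|G-\Pi\|_{\rm op}\le C\delta^{0.7}.$$
Subscripts $i,j,l$ refer to sites. Put $x_i=Gs_i$. By Lemma 8(i), $\bar x=O_{L^8}(m^{-1/2})$ and $|\bar x|_\infty\to0$ in probability.

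Let $u=O_{L^8}(m^{-1/2})$ be any random vector. On the event $|u|_\infty\le\eta$, Taylor's formula, (4) and Hölder's inequality give
$$\ell(u)-\ell(0)=\bar s\cdot u-\tfrac12u^\top Iu+\tfrac12\bar H[u^2]+\tfrac16\kappa_3[u^3]+\tfrac16\bar J[u^3]+\tfrac1{24}\kappa_4[u^4]+O_{L^1}(Nm^{-5/2}),\tag{8}$$
$$\nabla\ell(u)=\bar s-Iu+\bar Hu+\tfrac12\kappa_3[u,u,\cdot]+O_{L^2}(m^{-3/2}).\tag{9}$$

Define
$$h_{ijl}=H_i[x_j,x_l]+\tfrac13\kappa_3[x_i,x_j,x_l],\qquad g_{ij}=H_ix_j+\tfrac12\kappa_3[x_i,x_j,\cdot].$$
Let $\beta=\mathbb Eg_{11}$ and $g^\circ=m^{-2}\sum_{i\ne j}g_{ij}$. The second-order term of (9) at $\bar x$ is
$$g:=\bar H\bar x+\tfrac12\kappa_3[\bar x,\bar x,\cdot]=g^\circ+\beta/m+O_{L^2}(m^{-3/2}).\tag{10}$$

Differentiating three times the identity that the leaf probabilities sum to one gives
$$(\kappa_3)_{eff'}+\mathbb E[H_{ef}s_{f'}]+\mathbb E[H_{ef'}s_f]+\mathbb E[s_eD_{ff'}]=0.$$
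Contracting with $G$ yields a form of the Cox–Snell bias formula [8]:
$$y\cdot\beta=-\tfrac12\,\mathbb E\big[(y\cdot s)\langle D,G\rangle\big]\qquad\text{for all }y.\tag{11}$$
Thus $|\beta|\le C\sqrt N$ by Lemma 8(ii). Also $|\beta|_\infty\le K$ by (4).

Finally, set
$$U(V)=\dim V+\frac1m\sum_{i\ne j}s_i^\top Gs_j,$$
$$b(V)=\mathbb Eh_{111}+\mathbb EJ_1[x_1,x_2,x_2]+\tfrac14\mathbb E\kappa_4[x_1,x_1,x_2,x_2]+\mathbb E\,g_{12}^\top G(g_{12}+g_{21}).$$
The next three lemmas are proved in Section 6.

**Lemma 11** (Quadratic and cubic terms).
$$m\big(\bar s\cdot\bar x+\bar H[\bar x^2]+\tfrac13\kappa_3[\bar x^3]\big)=U(V)+\frac{\mathbb Eh_{111}}m+O_P\big(\sqrt{N/m}\big)+o_P(N/m).$$

**Lemma 12** (Quartic terms). *For deterministic $y$, $\|y\cdot g^\circ\|_4\le K|y|/m$. Moreover*
$$m^2\big(\tfrac13\bar J[\bar x^3]+\tfrac1{12}\kappa_4[\bar x^4]+g^{\circ\top}Gg^\circ\big)=b(V)-\mathbb Eh_{111}+o_P(N).$$

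**Lemma 13** (The Bartlett term). *If $V$ has codimension $k$, then*
$$b(\mathbb R^E)-b(V)\ge\frac{k^2}{6\mathcal T}-C\delta^{-0.65}N.$$

### 5.2 Proof of Theorem 1

Apply (7) with $u^0=\bar x$, $\lambda=\bar s-I\bar x$ and $y=0$. By (9), $|y'|^2=O_P(N/m^2)$. Since $\bar x\in V\cap\Omega$ with probability tending to one,
$$\max_{V\cap\Omega}\ell=\ell(\bar x)+O_P(N/m^2).$$
Now use (8), Lemma 11 and $|\mathbb Eh_{111}|\le KN$, both for $V$ and for $\mathbb R^E$. This gives
$$W=U+O_P\big(N/m+\sqrt{N/m}\big),\qquad U=U(\mathbb R^E)-U(V).\tag{12}$$
Under the hypothesis of the theorem, the error is $o_P(\sqrt k)$.

The matrix $I^{1/2}(I^{-1}-G)I^{1/2}$ is an orthogonal projection of rank $k$. Hence
$$U=k+\frac1m\sum_{i\ne j}z_i\cdot z_j,$$
where the $z_i\in\mathbb R^k$ are i.i.d. and centered, with identity covariance. By Lemma 8(i), $\|y\cdot z_1\|_4\le K|y|$. Passing to subsequences, we may assume that $k$ is constant or tends to infinity.

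If $k$ is constant, then $U=|m^{-1/2}\sum_iz_i|^2+o_P(1)$. Lyapunov's central limit theorem gives $U\Rightarrow\chi_k^2$.

If $k\to\infty$, we use Hall's theorem [12, Thm. 1]. Let $F=F_m(X_1,X_2)$ be a symmetric kernel of i.i.d. variables with $\mathbb E[F\mid X_1]=0$, and let $F^{(2)}=\mathbb E[F_m(X_3,X_1)F_m(X_3,X_2)\mid X_1,X_2]$. If
$$\mathbb E(F^{(2)})^2+m^{-1}\mathbb EF^4=o\big((\mathbb EF^2)^2\big),$$
then $\sum_{i<j}F_m(X_i,X_j)$ is asymptotically normal with variance $\frac12m^2\mathbb EF^2$.

Here $F=F^{(2)}=z_1\cdot z_2$, with $\mathbb EF^2=k$ and $\mathbb EF^4\le Kk^2$. So
$$\frac{U-k}{\sqrt{2k}}\Rightarrow\mathcal N(0,1)\qquad\text{whenever }k,m\to\infty.\tag{13}$$
The variable $\chi^2_k$ has the same limit. In both cases the limit law is continuous, so the distribution functions converge uniformly. ∎

### 5.3 Proof of Theorem 2(i)

We add a second-order correction to $\bar x$. Put $w=Gg^\circ$ and $\tilde w_e=w_e\mathbf 1\{|w_e|\le m^{-1/2}\}$. Lemma 12 gives $w=O_{L^4}(m^{-1})$, and hence
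$$w-\tilde w=O_{L^2}(m^{-3/2}),\qquad w-\tilde w=O_{L^{4/3}}(m^{-2}).\tag{14}$$
Let $u^0=\bar x+\tilde w$. Then $u^0=O_{L^8}(m^{-1/2})$, and $|u^0|_\infty\le\eta$ with probability tending to one. By (8),
$$\ell(u^0)=\ell(\bar x)+(\bar s-I\bar x+g)\cdot\tilde w-\tfrac12\tilde w^\top I\tilde w+O_P(Nm^{-5/2}).$$

By (14) and Hölder's inequality, we may replace $\tilde w$ by $w$ on the right. We have $(\bar s-I\bar x)\cdot w=0$, and $\beta\cdot w=O_P(\sqrt N/m)$ by Lemma 12. So (10) gives
$$\ell(u^0)=\ell(\bar x)+\tfrac12g^{\circ\top}Gg^\circ+o_P(N/m^2).$$
Combining this with (8) and Lemmas 11 and 12,
$$2m\big(\ell(u^0)-\ell(0)\big)=U(V)+\frac{b(V)}m+O_P\big(\sqrt{N/m}\big)+o_P(N/m).\tag{15}$$
For the full space, (15) is a lower bound on $\mathcal L(\mathbb R^E)$.

For the hypothesis $V$ we need an upper bound. Take $\lambda=\bar s+g^\circ-I(\bar x+w)$, which is orthogonal to $V$. By (9), (10) and (14),
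$$\nabla\ell(u^0)-\lambda=\beta/m+O_{L^2}(m^{-3/2}),\qquad\lambda\cdot u^0=\lambda\cdot(\tilde w-w)=O_P(Nm^{-5/2}).$$
Apply (7) with $y=\beta/m$. Since $|\beta|^2\le CN$, we find that $\mathcal L(V)$ is at most the right side of (15) plus $CN/m$.

If $k\ge\delta^{1/8}N$, then $k^2/\mathcal T\ge\delta^{-3/4}N$, which dominates $C\delta^{-0.65}N$ for small $\delta$. By Lemma 13, with probability tending to one,
$$W\ge U+\frac{k^2}{7m\mathcal T}-O_P\big(\sqrt{N/m}\big).$$
After division by $\sqrt{2k}$, the middle term is at least $\sqrt n/(Km)$ and the last term tends to zero.

By (13), the size tends to $1$ if $m/\sqrt n\to0$. Along any subsequence on which $m/\sqrt n$ is bounded, its lower limit exceeds $\alpha$. If $m/\sqrt n\to\infty$, it tends to $\alpha$ by Theorem 1. ∎

**Remark.** One may add to the clock the inequality that places the root inside $e_0$: the heights of the two ends of $e_0$ differ by at most $t_{e_0}$. Corollary 3 is unchanged if $t^*$ satisfies this with a fixed margin. Indeed, the only point of the null hypothesis used above is $\bar x$. Each height is a sum of at most $\log_2n$ lengths, so $\bar x$ changes it by $O_P(\sqrt{\log n/m})$.

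### 5.4 Proof of Theorem 4

Here $G=I^{-1}$, and all estimates are made on $\mathcal G$. Since $\nabla\ell(\hat u)=0$ and $|\hat u|_\infty\le\eta$, (6) gives
$$|\hat u_e|\le|\bar s_e|+\tfrac14|\hat u_e|+C\delta^{-1}\sum_f\mathbb EY_{(e,f)}\,|\hat u_f|+K\sum_f\big|\bar Y_{(e,f)}-\mathbb EY_{(e,f)}\big|.$$
The deterministic coefficients of the $|\hat u_f|$ sum to at most $\frac12$. Taking $L^8$ norms and maximizing over $e$ shows that $\hat u=O_{L^8}(m^{-1/2})$.

The matrix $I^{-1}$ has bounded row sums, so (9) gives $\hat u=\bar x+O_{L^2}(m^{-1})$. Substituting this back into (9) and using (10),
$$\hat u=\bar x+I^{-1}(g^\circ+\beta/m)+O_{L^1}(m^{-3/2}).\tag{16}$$

**(i)** Put $a_e=\mathbf a_e\sqrt{t_e^*}$, so that $Z(\mathbf a)=\sqrt m\,a\cdot\hat u/(a^\top I^{-1}a)^{1/2}$. We have $a\cdot\hat u=a\cdot\bar x+O_P(|a|_1/m)$. The error is $o_P(|a|/\sqrt m)$, and Lyapunov's theorem applies to $a\cdot\bar x$ by Lemma 8(i).

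For any deterministic $y$ and any fixed $K'$, (4) and (5) give
$$\sup\Big\{\big|(\nabla^2\ell(u)+I)y\big|:\ |u-\hat u|_\infty\le K'm^{-1/2}\Big\}=O_P\big(|y|m^{-1/2}\big).\tag{17}$$
The matrix $\hat I=-\nabla^2\ell(\hat u)$ satisfies $\|\hat I^{-1}\|_{\rm op}\le2$ by (6). Therefore
$$a^\top(\hat I^{-1}-I^{-1})a=a^\top\hat I^{-1}(I-\hat I)I^{-1}a=o_P(|a|^2).$$

**(ii)** Now $a_e=\sqrt{t_e^*}$ and $|a|^2=\mathcal T$. Put $y=I^{-1}a$. By (16) and Lemma 12,
$$a\cdot\hat u=a\cdot\bar x+\frac{y\cdot\beta}m+o_P(N/m).$$
In (11) we may replace $D$ by $D^c$, because $s$ is a function of the leaves. By Lemma 8,
$$\|y\cdot s-a\cdot\chi\|_2\le C\delta^{0.35}|a|,\qquad\|\langle D^c,I^{-1}\rangle-\operatorname{tr}D^c\|_2\le C\delta^{0.7}\sqrt N.$$
Using Lemma 8(ii) and (iii) once more,
$$y\cdot\beta=-\tfrac12\mathbb E[(a\cdot\chi)\operatorname{tr}D^c]+O(\delta^{1.2}N)=\big(\tfrac12c_Q+O(\delta^{0.2})\big)\mathcal T.$$
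Since $c_Q\ge1$ and $a^\top I^{-1}a=(1+O(\delta^{0.7}))\mathcal T$, the claim follows. ∎

### 5.5 Proof of Theorem 2(ii)

Keep $a_e=\sqrt{t_e^*}$, so that $V=a^\perp$, and write $Z=Z(\mathbf 1)$. If $m/n\to\infty$, apply Theorem 1.

Proposition 10 at $u^0=\hat u$ gives $W\ge m\operatorname{dist}(\hat u,V)^2/K\ge Z^2/K$. If $m/n\to0$, this tends to infinity in probability by Theorem 4(ii).

It remains to consider a subsequence on which $m/n$ has a finite positive limit. Along a further subsequence, $Z\Rightarrow\mathcal N(\nu',1)$ with $\nu'>0$. Put
$$y=\frac{I^{-1}a}{(a^\top I^{-1}a)^{1/2}},\qquad u^0=\hat u-\frac{Zy}{\sqrt m}\in V,\qquad \lambda=\frac{ZIy}{\sqrt m}\perp V.$$
By (17), $2m(\ell(\hat u)-\ell(u^0))=Z^2+o_P(1)$ and $|\nabla\ell(u^0)-\lambda|=O_P(1/m)$. Then (7) gives $W=Z^2+o_P(1)$. The limit is a noncentral $\chi^2_1$ law, so the limiting size exceeds $\alpha$. ∎

## 6 Proof of Key Technical Lemmas

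### 6.1 Proof of Lemma 9

Entrywise, $P_{t+r}\ge e^{-Cr}P_t$. Raising a length to $\tau_-$ therefore lowers $\ell_1$ by at most $C\tau_-$. So we may assume that $t_e\ge\tau_-$ for all $e$. Let $B=\{e:t_e>\tau_+\}$, and fix one site $\sigma$.

**A telescoping sum.** Give $o$ a second child: a leaf with state $\sigma_o$, attached by an edge whose length stays equal to $0$. If $v$ has children $v_1,v_2$ at distances $t_1,t_2$, then $f_v=(P_{t_1}f_{v_1})(P_{t_2}f_{v_2})$. For a constant $\epsilon_0\in(0,\frac12]$ chosen below, put
$$\Phi_v(f)=\max_bf(b)+\epsilon_0\max_{b\ne\sigma_v}f(b),\qquad \Gamma_v(t)=\log\frac{\Phi_v(f_v)}{\Phi_{v_1}(f_{v_1})\,\Phi_{v_2}(f_{v_2})}.$$
Then $\ell_1(t;\sigma)=\log\pi(\sigma_o)+\sum_v\Gamma_v(t)$, where the sum is over vertices with children.

**An upper bound for all lengths.** We always have $\Gamma_v(t)\le1$. Suppose that $\sigma_v=\sigma_{v_1}=\sigma_{v_2}=a$. We claim that
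$$\Gamma_v(t)\le-q_a(t'_1+t'_2)+C\tau_+^2.\tag{18}$$

Normalize so that $\max f_{v_i}=1$, and let $p_i=\max_{b\ne a}f_{v_i}(b)$. Then $f_{v_i}\le p_i+(1-p_i)\mathbf 1_a$.

The function $r(t)=1-\max_bP_t(b,a)$ is nondecreasing, is at least $c\min(t,1)$, and equals $q_at+O(t^2)$ near zero. So there is a constant $C_1\ge1$ with $P_t(b,a)\le C_1r(t)$ for all $t$ and all $b\ne a$. Choose $\epsilon_0=1/(2C_1^2)$.

Let $M_i$ be the maximum of $P_{t_i}f_{v_i}$, and let $M_i'$ be its maximum over $b\ne a$. By convexity of the square,
$$M_i^2+\epsilon_0M_i'^2\le p_i(1+\epsilon_0)+(1-p_i)\,\theta(r(t_i)),\qquad\theta(r)=(1-r)^2+\tfrac12r^2.$$
The function $\theta$ is convex, decreases on $[0,\frac13]$, and satisfies $\theta(\frac13)=\theta(1)$. Hence
$$\theta(r(t_i))\le\theta_i:=\theta(r(t'_i))=1-2q_at'_i+O(\tau_+^2).$$
For small $\delta$ we have $1+\epsilon_0\le(1+2\epsilon_0)\theta_i$. It follows that $M_i^2+\epsilon_0M_i'^2\le\theta_i(1+\epsilon_0p_i)^2$. By the Cauchy–Schwarz inequality,
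$$\Phi_v(f_v)\le M_1M_2+\epsilon_0M_1'M_2'\le\prod_{i=1,2}\theta_i^{1/2}\,\Phi_{v_i}(f_{v_i}),$$
which proves (18).

**A lower bound for clipped lengths.** Let $f'_v$ be the vectors computed with $t'$. We always have $\Gamma_v(t')\ge-C\log(1/\delta)$.

Suppose that the three states equal $a$ and that $\psi_{v_1},\psi_{v_2}<1$. Then each $f'_{v_i}$ is maximal at $a$. Since $P_t(a,a)\ge e^{-q_at}$,
$$\Gamma_v(t')\ge-q_a(t'_1+t'_2)-\psi_{v_1}-\psi_{v_2}.$$
In all cases, therefore,
$$\Gamma_v(t)-\Gamma_v(t')\le X_v:=C\tau_+^2+C\log(1/\delta)\sum_{i=1,2}\big(\xi_{\{v,v_i\}}+\psi_{v_i}\big).\tag{19}$$
The variable $X_v$ does not depend on $t$, and $\mathbb EX_v\le C\delta\log(1/\delta)$ by Lemma 6.

**Localization.** Call $v$ *active* if some edge below it lies in $B$. Only active vertices contribute to $\ell_1(t)-\ell_1(t')$. Call $v$ *marked* if one of its child edges lies in $B$ or if both its children are active. There are at most $2|B|$ marked vertices.

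The active vertices split into upward chains $y_0,\dots,y_l$, in which only $y_0$ is marked. We apply (19) to those $y_i$ with $i\le60$.

Suppose that $l>60$. Along the chain, $f$ and $f'$ are multiplied by the same nonnegative matrices. Put $F_i=f_{y_i}/f'_{y_i}$ for $i\le60$. The remaining terms telescope, and each $\Phi_v$ is monotone and homogeneous, so
$$\sum_{i=61}^l\big(\Gamma_{y_i}(t)-\Gamma_{y_i}(t')\big)\le\log\frac{\max F_{60}}{\min F_{60}}.\tag{20}$$

The Markov property gives $F_{60}(b)=\mu_{t'}[F_0(\tilde\sigma_{y_0})\mid\tilde\sigma_{y_{60}}=b]$. All transition probabilities on $E$ are at least $c\tau_-$. Hence $\max F_0\le C\tau_-^{-4}\min F_0$ and $\mu_{t'}(\tilde\sigma_{y_{60}}=b)\ge c\tau_-^3$.

By (3), the right side of (20) is at most $C\tau_-^{-7}\rho_\gamma$, where $\gamma=\{y_0,\dots,y_{60}\}$. By (2), this has mean at most $\delta$.

The upward path from $y_0$ is unique. So the contribution of a chain is bounded by a variable that depends only on $y_0$ and $\sigma$, takes values in $[0,K]$, and has mean at most $C\delta\log(1/\delta)$. Hoeffding's inequality and a union bound over $y_0$ complete the proof. ∎

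### 6.2 A decorrelation estimate

The covariances of the entries of $H$ and $J$ need not be summable over the tree. The following weaker statement is enough.

**Lemma 14.** *For deterministic vectors $y,z,z'$ with $|z|_\infty,|z'|_\infty\le1$,*
$$\|H[y,z]\|_2+\|J[y,z,z']\|_2\le KN^{1/2-1/K}|y|.$$

*Proof.* Let $X_e$ be the $e$-coordinate of $Hz$ or of $J[\cdot,z,z']$. Then $\|X_e\|_2\le K$. Fix an integer $r\ge2$. We approximate $X_e$ by a local function of $\sigma$ in two steps.

First drop the tuples of diameter greater than $r$. By Lemma 7, this costs at most $K2^{-r}$ in $L^2$.

Then, in the cumulants for the remaining tuples, of which there are at most $C4^r$, replace $\mu_{t^*}$ by $\mu_{t^*,\Lambda}$. Here $\Lambda$ consists of the leaves and all vertices farther than $3r$ from $e$. By the swapping argument, a moment changes by at most $K$ times the probability that a disagreement component joins its support to $\Lambda$. Such a component contains one of at most $C2^r$ paths with $r$ vertices. By (2), the total cost in $L^2$ is at most $K8^r\delta^{r/12}\le K2^{-r}$.

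The resulting variable depends only on the states within distance $3r+1$ of $e$. If $d(e,f)\ge10r$, the neighborhoods of $e$ and $f$ are separated by a path of total length at least $c_0\delta r$. The spectral gap of $Q$ bounds the correlation across this path by $e^{-c\delta r}$. Thus
$$|\operatorname{Cov}(X_e,X_f)|\le Ke^{-d(e,f)/K}.$$
Splitting at distance $\frac12\log_2N$ shows that this covariance matrix has row sums at most $KN^{1-1/K}$. ∎

### 6.3 Proof of Lemma 11

The left side equals
$$m^{-1}\sum_{i,j}s_i^\top Gs_j+m^{-2}\sum_{i,j,l}h_{ijl}.$$
We split the second sum according to which indices coincide.

*Three distinct indices.* The covariance of $x_i$ is $G$, so
$$\mathbb Eh_{123}^2\le C\big(\mathbb E\|H\|_{\rm HS}^2+\|\kappa_3\|_{\rm HS}^2\big)\le KN.$$
Terms with different index sets are orthogonal. Their total contribution is $O_{L^2}(\sqrt{N/m})$.

*Three equal indices.* These contribute $\mathbb Eh_{111}/m+O_{L^2}(Nm^{-3/2})$.

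*Exactly two equal indices.* These contribute $m^{-2}\sum_{i\ne j}\varphi_{ij}$, where
$$\varphi_{ij}=H_i[x_j,x_j]+2x_i\cdot g_{jj}.$$
This kernel is centered in site $i$. Its mean over site $j$ is $\varphi_i=\langle H_i,G\rangle+2\beta\cdot x_i$.

The coordinates of $x_j$ are sub-Gaussian, so $|x_j|_\infty=O_{L^8}(\sqrt{\log N})$. Conditioning on site $j$ and using Lemma 14 gives $\|\varphi_{ij}\|_2=o(N)$. The variables $\varphi_{ij}-\varphi_i$ are orthogonal for different unordered pairs. Hence the contribution is $m^{-1}\sum_i\varphi_i+o_P(N/m)$.

We now combine $\varphi_i$ with the diagonal of the first sum:
$$s_i^\top Gs_i+\varphi_i=\dim V+\langle D_i,G\rangle+2\beta\cdot x_i.$$
This is where the long-range fluctuations cancel. By Lemma 8(ii) and $|\beta|\le C\sqrt N$, the last two terms are centered with variance at most $CN$. Their average is $O_P(\sqrt{N/m})$. ∎

### 6.4 Proof of Lemma 12

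We have $y\cdot g_{12}=x_2\cdot My$, where $M=H_1+\frac12\kappa_3[x_1,\cdot,\cdot]$ satisfies $[M]_4\le K$. Conditioning on site $1$ and using Lemma 8(i) and (5) gives $\|y\cdot g_{12}\|_4\le K|y|$. This kernel is centered in each site. Two applications of Burkholder's inequality [13] therefore give
$$\Big\|\sum_{i\ne j}y\cdot g_{ij}\Big\|_4\le Km|y|,$$
which is the first claim.

After division by $N$, the expression in the second claim is $m^{-2}\sum_{i,j,i',j'}F_{iji'j'}$, where
$$NF_{iji'j'}=\tfrac13J_i[x_j,x_{i'},x_{j'}]+\tfrac1{12}\kappa_4[x_i,x_j,x_{i'},x_{j'}]+\mathbf 1_{i\ne j,\ i'\ne j'}\;g_{ij}^\top Gg_{i'j'}.$$
By (4), $\|F_{iji'j'}\|_2\le K$ for every pattern of indices.

Suppose that some index occurs exactly once. Then $F$ is centered in that site, and we claim that $\|F\|_2\to0$. Condition on the other sites.

In the first two terms, the single site enters through $J$ or through $x$. In the first case we use Lemma 14. In the second, the term is a linear functional of $x$ whose coefficient vector has norm $O_{L^2}(\sqrt N)$.

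For the third term, we may assume by symmetry that the single index is $i$ or $j$. Put $y=Gg_{i'j'}$, so that $|y|=O_{L^4}(\sqrt N)$. The conditional $L^2$ norm of $y\cdot g_{ij}$ is at most
$$KN^{1/2-1/K}|y|\,|x_j|_\infty\qquad\text{or}\qquad K\big(\|H_i\|_{\rm op}+|x_i|_\infty\big)|y|,$$
respectively. Bounding the operator norm by the largest row sum gives $\|H_i\|_{\rm op}=O_{L^4}(N^{1/4})$. Both expressions are thus $o(N)$ in $L^2$, which proves the claim.

Now expand the variance of $m^{-2}\sum F$. A covariance vanishes unless the two quadruples share an index and every index occurs at least twice among the eight. Terms with at most three distinct indices contribute at most $K/m$. In each of the remaining $O(m^4)$ terms, a shared index occurs exactly once in each quadruple, so the covariance is $o(1)$. Hence the variance tends to zero.

Up to $K/m$, the mean is $\mathbb E(F_{1122}+F_{1212}+F_{1221})$. This equals $(b(V)-\mathbb Eh_{111})/N$. ∎

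### 6.5 Proof of Lemma 13

Let $\chi^\circ_e=\chi_e/\|\chi_e\|_2$. In the definition of $b(V)$, we make the following replacements.

| Quantity | Replacement | Norm | Size |
|---|---|---|---|
| $G$ | $\Pi$ | operator | $O(1)$ |
| $x$ | $\Pi\chi^\circ$ | largest $L^2$ norm of a coordinate | $O(1)$ |
| $H$ | $-\operatorname{diag}(\varepsilon_e\chi^\circ_e)$ | $[\cdot]_2$ | $O(\delta^{-1/2})$ |
| $\kappa_3$ | $2\operatorname{diag}(\varepsilon_e)$ | $[\cdot]_2$ | $O(\delta^{-1/2})$ |
| $J$ | $2\operatorname{diag}(\varepsilon_e^2\chi^\circ_e)$ | $[\cdot]_2$ | $O(\delta^{-1})$ |
| $\kappa_4$ | $-6\operatorname{diag}(\varepsilon_e^2)$ | $[\cdot]_2$ | $O(\delta^{-1})$ |

By (4) and Lemma 8, the error in each replacement is at most $C\delta^{0.35}$ times the stated size.

In the last three terms of $b(V)$, each of two independent sites enters twice. The Cauchy–Schwarz inequality bounds the change in these terms by $C\delta^{-0.65}N$.

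In $\mathbb Eh_{111}$, first replace the tensors and then replace $x$. Use Hölder's inequality with exponents $2,4,4$, placing the error in $L^2$. The coordinates of $x$, $\chi^\circ$ and $\Pi\chi^\circ$ have $L^4$ norm at most $C\delta^{-1/4}$, so the same bound holds.

Put $R=\mathrm{Id}-\Pi$ and
$$S_2=\sum_e\varepsilon_e^2\Pi_{ee}^2,\qquad S_3=\sum_{e,f}\varepsilon_e\varepsilon_f\Pi_{ef}^3.$$
After the replacements, $(g_{12})_e=-\varepsilon_e(R\chi_1^\circ)_e(\Pi\chi_2^\circ)_e$. By Lemma 8(iii) and $R\Pi=0$, the four terms of $b(V)$ become
$$-S_2+\tfrac23S_3+O(N),\qquad 2S_2,\qquad-\tfrac32S_2,\qquad S_2-S_3.$$
Hence $b(V)=\frac12S_2-\frac13S_3+O(\delta^{-0.65}N)$. For the full space, the main term is $\frac16\sum_e\varepsilon_e^2$. Subtracting, and substituting $\Pi=\mathrm{Id}-R$, gives
$$b(\mathbb R^E)-b(V)=\frac12\sum_e\varepsilon_e^2R_{ee}^2-\frac13\sum_{e,f}\varepsilon_e\varepsilon_fR_{ef}^3+O(\delta^{-0.65}N).$$

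Because $R$ is an orthogonal projection, $|R_{ef}|\le\sqrt{R_{ee}R_{ff}}$ and $\sum_fR_{ef}^2=R_{ee}$. Therefore
$$\sum_{e,f}\varepsilon_e\varepsilon_f|R_{ef}|^3\le\sum_{e,f}\frac{\varepsilon_e^2R_{ee}+\varepsilon_f^2R_{ff}}2\,R_{ef}^2=\sum_e\varepsilon_e^2R_{ee}^2.$$
The main term is thus at least $\frac16\sum_eR_{ee}^2/t_e^*$. Since $\operatorname{tr}R=k$, the Cauchy–Schwarz inequality bounds this below by $k^2/(6\mathcal T)$. ∎
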